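\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\sa}{\mathrm{sa}}
\newcommand{\dist}{\operatorname{dist}}

\title[Single axis spin maneuvers and tennis racket flips]{Single axis spin maneuvers over long horizons: optimality and tennis racket flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article we ask whether energy optimal single axis maneuvers of a spacecraft, computed on $\SO(2)$, remain optimal on $\SO(3)$. We consider the Moser--Veselov model of a fully actuated rigid body with distinct moments of inertia, a fixed small step length, and a long horizon $N$. The maneuver ends in a spin about a principal axis and starts from rest or from a spin of the same sense about that axis, both strictly within the momentum bound. For the major and minor axes the answer is yes. For the intermediate axis the single axis optimum is a local minimizer, but it is not a global one outside a set of target angles whose measure tends to zero. Optimal trajectories then turn the spacecraft upside down and back, and each such round trip shifts the final angle by an amount $2\alpha$ determined by the inertia. On $\SO(2)$, the worst-case cost in excess of that of changing the momentum is of order $N^{-3}$. On $\SO(3)$, for the intermediate axis, it is asymptotically divided by $q^2$ if $\alpha/\pi$ is rational with denominator $q$, it is $o(N^{-3})$ if $\alpha/\pi$ is irrational, and it is of order $N^{-5}\log^2N$ if and only if $\alpha/\pi$ is badly approximable.
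\end{abstract}

\maketitle

\section{Introduction}

The discrete-time Pontryagin maximum principle (PMP) of Phogat, Chatterjee and Banavar \cite{PCB} supplies necessary conditions for constrained optimal control problems on matrix Lie groups. It is illustrated in \cite[\S4]{PCB} by energy optimal maneuvers of a spacecraft about a single axis, among them a long spin-up from rest to a prescribed angle and momentum. The restriction to $\SO(2)$ is dynamically consistent, because a body that spins about a principal axis continues to do so under torques about that axis. Whether the restriction preserves \emph{optimality}, once the spacecraft may use all three of its torques, is a different question. It is the subject of this article.

Two issues arise. First, the question is global. Already on $\SO(2)$ the final angle is prescribed only modulo $2\pi$, so that trajectories with different winding numbers compete. On $\SO(3)$ there may be further ways of reaching the same angle that no local optimality condition detects. Second, a spin about the intermediate axis is unstable, and over a long horizon very small torques can produce large excursions from $\SO(2)$.

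Necessary conditions and numerical methods for energy optimal maneuvers of discrete rigid bodies were developed in \cite{LLM,BHLS}. For the minimum time problem with independently bounded torques, Bilimoria and Wie \cite{BW} found that rotations about a fixed axis are in general not optimal. Their mechanism is the shape of the control set, which plays no role here. Maneuvers built from torque-free motions were proposed in \cite{MPB}.

The flips of a free body near its intermediate axis, known as the tennis racket or Dzhanibekov effect, are analyzed in \cite{ACC,MVGS}. The idea of steering along such connecting orbits with small controls is found in Bloch and Marsden \cite{BM}, and flips are controlled through changes of inertia in \cite{OS}. Montgomery \cite{Mon} showed that the rotation of a free body about its momentum contains a geometric phase, equal to an area on the momentum sphere. Geometric phases also appear in computed optimal maneuvers of underactuated bodies \cite{LML}. We use both the steering idea and the geometric phase. To our knowledge, no earlier work shows that flips are forced by energy optimality for a fully actuated body, or determines how much they save.

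We answer the question above for a body with distinct moments of inertia, a fixed small step length, long horizons, and maneuvers that end in a spin and do not reverse it. About the major and minor axes every optimal trajectory is a single axis trajectory. About the intermediate axis, up to a constant multiple of $N/\log N$ double flips are available at negligible cost, and each one shifts the final angle by the same geometric phase. We prove that, to leading order, nothing else helps. The optimal cost is therefore governed by how well the multiples of this phase fill the circle.

The main result and three of its consequences are stated in \S\ref{sec:main}. The main result is proved in \S\ref{sec:proof}, and \S\ref{sec:example} contains an example. The corollaries and the auxiliary lemmas are proved in the Appendices.

\section{Background and Main Results}\label{sec:main}

We begin with the spacecraft model and its single axis restriction, and then compare the two optimal control problems.

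Let $R\in\SO(3)$ be the attitude, and let $\Pi,u\in\R^3$ be the angular momentum and the torque in the body frame. Let $J=\operatorname{diag}(J_1,J_2,J_3)$ be the inertia matrix and $e_1,e_2,e_3$ the principal axes, and put $A:=J^{-1}=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$. With $\hat ab:=a\times b$, the continuous-time equations are
\[
\dot R=R\,\widehat{A\Pi},\qquad \dot\Pi=\Pi\times A\Pi+u.
\]
Their Moser--Veselov discretization \cite{MV,LLM} with step length $h>0$ is
\begin{equation}\label{eq:sys}
\begin{cases}
R_{t+1}=R_tF(h\Pi_t),\\
\Pi_{t+1}=F(h\Pi_t)^\top\Pi_t+hu_t,
\end{cases}
\qquad t=0,\dots,N-1,
\end{equation}
where $F(m)\in\SO(3)$ is, for small $m\in\R^3$, the solution near the identity of
\begin{equation}\label{eq:MV}
\hat m=FJ_d-J_dF^\top,\qquad J_d:=\tfrac12(\operatorname{tr}J)I-J.
\end{equation}
The maneuver is specified by the following data:
\begin{enumerate}[label=(\alph*),leftmargin=*]
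\item a principal axis $e=e_i$, for which we write $\lambda:=\lambda_i$,
\item initial and final momenta $r_0,r_1$ about this axis, and a target angle $\theta$,
\item a torque bound $\bar u>0$ and a momentum bound $d>0$.
\end{enumerate}
The energy optimal control problem is
\begin{equation}\label{eq:ocp}
\begin{aligned}
\underset{\{u_t\}_{t=0}^{N-1}}{\text{minimize}}\quad&\mathscr J:=\sum_{t=0}^{N-1}\frac{|u_t|^2}{2}\\
\text{subject to}\quad&
\begin{cases}
\text{the dynamics \eqref{eq:sys}},\\
|u_t|\le\bar u\ \text{ and }\ |\Pi_t|\le d\quad\text{for all }t,\\
(R_0,\Pi_0)=(I,r_0e),\\
(R_N,\Pi_N)=(\exp(\theta\hat e),r_1e).
\end{cases}
\end{aligned}
\end{equation}
A trajectory that satisfies these constraints is \emph{admissible}.

\begin{assumption}\label{ass}
The data $J,h,\bar u,d,r_0,r_1$ are fixed, and:
\begin{enumerate}[label=(A-\roman*),leftmargin=*]
\item\label{A1} $0<\lambda_1<\lambda_2<\lambda_3$;
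\item\label{A2} $hd\le\varepsilon_0$, where $\varepsilon_0>0$ is a small constant that depends only on $J$;
\item\label{A3} $0\le r_0<d$ and $0<r_1<d$.
\end{enumerate}
\end{assumption}

By \ref{A1}, $e_2$ is the intermediate axis. Condition \ref{A2} keeps the integration step near the identity. Condition \ref{A3} covers spin-up from rest, changes of the spin rate, and pure changes of phase ($r_0=r_1$).

\begin{definition}
A trajectory is a \emph{single axis trajectory} if $\Pi_t\in\R e$ for all $t$. The \emph{number of round trips} of a trajectory is the largest $k\ge0$ for which there are times $t_1<\dots<t_{2k}$ with $(-1)^j\,e\cdot R_{t_j}e\ge\frac12$ for every $j$.
\end{definition}

Along a single axis trajectory $\Pi_t=\rho_te$, the body turns at step $t$ through the angle $\Omega(\rho_t)$, where
\[
\Omega(\rho):=\arcsin(h\lambda\rho).
\]
After scaling to unit inertia, the restriction of \eqref{eq:ocp} to such trajectories is exactly the problem of \cite[\S4]{PCB}.

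\begin{definition}
The \emph{excess} of an admissible trajectory is
\[
X:=2h^2\mathscr J-\frac{(r_1-r_0)^2}{N}.
\]
Its minimum over all admissible trajectories is $X_N(\theta)$, and its minimum over admissible single axis trajectories is $X_N^{\sa}(\theta)$.
\end{definition}

The subtracted term is the cost of changing the momentum with a constant torque. The excess is nonnegative (see \eqref{eq:split}), and it is the price of also attaining the angle $\theta$. When $r_0=r_1$ it is the whole cost, up to the factor $2h^2$. The constant torque gives the following momenta, final angle, and angular error:
\[
\bar\rho_t:=r_0+(r_1-r_0)\frac tN,\qquad
\bar\theta_N:=\sum_{t=0}^{N-1}\Omega(\bar\rho_t),\qquad
\delta_N(\theta):=\dist(\theta-\bar\theta_N,2\pi\Z).
\]
We need two constants. The first is $\Lambda>0$, given by
\[
\frac1\Lambda:=\int_0^1W^2-\Big(\int_0^1W\Big)^2,\qquad
W(s):=\int_s^1\Omega'\big(r_0+(r_1-r_0)s'\big)\,ds'.
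\]
The second is the angle $\alpha\in(0,\pi)$, given by
\begin{equation}\label{eq:alpha}
\cos\alpha=\frac{\lambda_1+\lambda_3-2\lambda_2}{\lambda_3-\lambda_1}.
\end{equation}
The separatrix of the free body consists of two great circles of the momentum sphere, and they meet at the angle $\alpha$. On the unit sphere they bound a lune of area $2\alpha$.

We can now state the main result.

\begin{theorem}[Single axis versus three axis maneuvers]\label{thm:main}
Let Assumption \ref{ass} hold. There exist $c,C,N_0>0$, depending only on the fixed data, such that for all $N\ge N_0$ and all $\theta$ the problem \eqref{eq:ocp} has a solution,
\begin{equation}\label{eq:sacost}
\big|X_N^{\sa}(\theta)-\Lambda\,\delta_N(\theta)^2N^{-3}\big|\le C\,\delta_N(\theta)^2N^{-4},
\end{equation}
and the following hold:
\begin{enumerate}[label={\rm(SA-\roman*)},leftmargin=*,widest=iii]
\item\label{SA1} (major and minor axes) If $e\in\{e_1,e_3\}$, then every optimal trajectory is a single axis trajectory.

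\item\label{SA2} (local optimality) If $e=e_2$, then every admissible trajectory with no round trips and with excess at most $X_N^{\sa}(\theta)$ is a single axis trajectory.

\item\label{SA3} (upper bound) If $e=e_2$, then for every integer $1\le k\le cN/\log N$,
\[
\sqrt{X_N(\theta)}\le\sqrt{X_N^{\sa}(\theta+2k\alpha)}+\exp(-cN/k).
\]

\item\label{SA4} (lower bound) If $e=e_2$, then the number $k$ of round trips of any optimal trajectory satisfies $k\le CN/\log N$ and
\[
X_N(\theta)\ge\Big(1-\frac{C}{\sqrt{\log N}}\Big)X_N^{\sa}(\theta+2k\alpha).
\]
\end{enumerate}
\end{theorem}

Three features of Theorem \ref{thm:main} deserve mention.
\begin{itemize}[leftmargin=*]
\item Assertion \ref{SA1} is exact and global. The problems on $\SO(2)$ and $\SO(3)$ have the same solutions.
\item By \ref{SA2}, a single axis optimum about the intermediate axis is a local minimizer on $\SO(3)$. Neither the PMP nor any other condition for local optimality can reject it.
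\item By \ref{SA3} and \ref{SA4}, the three axis problem behaves like the single axis problem with a free choice among the targets $\theta+2k\alpha$, where $k$ ranges up to order $N/\log N$.
\end{itemize}

\begin{remark}\label{rem:scope}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The phenomenon is not caused by the Moser--Veselov approximation. The theorem and its corollaries remain true if $F(h\Pi)$ is the exact torque-free rotation over one step and $\Omega(\rho)=h\lambda\rho$, that is, for the true rigid body driven by impulses. See Appendix \ref{app:free}.
\item The constants $c$ and $C$ in the ranges of $k$ differ, so we do not claim an asymptotic equivalent of $X_N(\theta)$ for each individual $\theta$. Rest-to-rest maneuvers and spin reversals are not covered.
\end{enumerate}
\end{remark}

We next apply Theorem \ref{thm:main} to three questions about the intermediate axis.

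\subsection{Problem 1}
Consider the worst-case excess $X_N^*:=\sup_\theta X_N(\theta)$. By \eqref{eq:sacost}, its single axis counterpart is asymptotic to $\pi^2\Lambda N^{-3}$.

Let $q_j$ be the denominators of the continued fraction convergents of an irrational number \cite{Khi}. Its \emph{irrationality exponent} is $\mu=1+\limsup_j(\log q_{j+1}/\log q_j)\in[2,\infty]$, and $\mu=2$ for almost every number. The number is \emph{badly approximable} if $q_{j+1}/q_j$ is bounded.

\begin{corollary}\label{cor:worst}
Let Assumption \ref{ass} hold, and let $e=e_2$. As $N\to\infty$:
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item If $\alpha/\pi$ is rational with denominator $q$ in lowest terms, then $N^3X_N^*\to\pi^2\Lambda/q^2$. More precisely, uniformly in $\theta$,
\[
N^3X_N(\theta)=\Lambda\,\dist\Big(\theta-\bar\theta_N,\frac{2\pi}{q}\Z\Big)^2+o(1).
\]
\item If $\alpha/\pi$ is irrational with irrationality exponent $\mu$, then $N^3X_N^*\to0$, and
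\[
\liminf_{N\to\infty}\frac{\log X_N^*}{\log N}=-5,\qquad
\limsup_{N\to\infty}\frac{\log X_N^*}{\log N}=-3-\frac{2}{\mu-1}.
\]
\item The quantity $N^5X_N^*/\log^2N$ stays bounded away from zero. It stays bounded if and only if $\alpha/\pi$ is a badly approximable irrational number.
\end{enumerate}
\end{corollary}

\subsection{Problem 2}
Consider the target angles for which the single axis maneuver is globally optimal. Whatever the arithmetic of $\alpha$, they lie in an arc of vanishing length.

\begin{corollary}\label{cor:fail}
Let Assumption \ref{ass} hold, and let $e=e_2$. There is a sequence $\gamma_N\to0$ such that, if $N$ is large and $\delta_N(\theta)\ge\gamma_N$, then $X_N(\theta)<X_N^{\sa}(\theta)$ and every optimal trajectory makes at least one round trip.
\end{corollary}

\subsection{Problem 3}
Consider the number of flips that optimality requires. Let $B_N(K)$ be the set of $\theta\in[0,2\pi)$ for which some optimal trajectory makes at most $K$ round trips, and let $|B_N(K)|$ be its outer measure.

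\begin{corollary}\label{cor:flips}
Let Assumption \ref{ass} hold, and let $e=e_2$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item If $\alpha/\pi$ is irrational, then $|B_N(K)|\to0$ as $N\to\infty$, for every fixed $K$.
\item If $\alpha/\pi$ is badly approximable, then there is $C>0$ such that $|B_N(K)|\le C(K+1)(\log N)/N$ for all $K\ge0$ and all large $N$.
\end{enumerate}
\end{corollary}

In case (ii), therefore, outside a set of targets of arbitrarily small measure, the number of round trips of every optimal trajectory is of exact order $N/\log N$.

\section{Proof of the Main Result (Theorem \ref{thm:main})}\label{sec:proof}

\noindent\textbf{Sketch of proof:} The argument has six steps.
\begin{enumerate}[label=Step (\Roman*),leftmargin=*,widest=III]
\item We split the excess into axial and transverse parts, and solve the single axis problem asymptotically.
\item We show that the single axis law for the angle holds exactly along the whole separatrix.
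\item We construct trajectories with $k$ round trips, which proves \ref{SA3}.
\item We show that every trajectory of small excess almost follows a free motion with momentum along $e$.
\item We compute the final angle of such a trajectory, which proves \ref{SA4}.
\item We show that small transverse motions cost more than they save, which proves \ref{SA1} and \ref{SA2}.
\end{enumerate}

Throughout, $N$ is large and matrices carry the operator norm. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the fixed data and may change from line to line. We write $\Delta v_t:=v_{t+1}-v_t$.

\subsection{Step (I). The excess and the single axis problem}
Let $L_t:=R_t\Pi_t$ be the momentum in the inertial frame. Along an admissible trajectory, $\Delta L_t=hR_{t+1}u_t$, $L_0=r_0e$ and $L_N=r_1e$. Write
\[
L_t=\rho_te+y_t,\qquad y_t\perp e,\qquad \rho_t=\bar\rho_t+x_t.
\]
The sequences $x$ and $y$ vanish at $t=0$ and $t=N$. On such sequences we use the inner product $\langle v,w\rangle:=\sum_t\Delta v_t\cdot\Delta w_t$ and its norm $\|\cdot\|$. Since $\Delta\bar\rho_t$ is constant,
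\begin{equation}\label{eq:split}
X=\|L-\bar\rho e\|^2=\|x\|^2+\|y\|^2,\qquad
|x_t|\le\sqrt t\,\|x\|,\qquad |y_t|\le\sqrt t\,\|y\|.
\end{equation}
If $y=0$, then $R_te=e$ for all $t$ by induction, and the trajectory is a single axis trajectory. Conversely, a scalar sequence $x$ defines a single axis trajectory with final angle
\[
\Theta(x):=\sum_{t=0}^{N-1}\Omega(\bar\rho_t+x_t).
\]
Let $\sigma_N$ be the norm of the linear functional $D\Theta(0)$.

\begin{lemma}\label{lem:sa}
We have $\sigma_N^2=N^3(\Lambda^{-1}+O(1/N))$. For $\|x\|^2\le16\Lambda N^{-3}$ the following hold:
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item $|\Theta(x)-\bar\theta_N|\le(1+C/N)\,\sigma_N\|x\|$.
\item For $|\beta|\le\pi$ there is $x'$ with $\Theta(x')=\Theta(x)+\beta$ and $\|x'-x\|\le(1+C/N)|\beta|/\sigma_N$. Its trajectory satisfies the torque and momentum bounds.
\end{enumerate}
Moreover, \eqref{eq:sacost} holds, and every single axis optimum $x$ satisfies
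\begin{equation}\label{eq:mult}
\langle x,v\rangle=\zeta\sum_t\Omega'(\rho_t)v_t\quad\text{for all $v$ with }v_0=v_N=0,
\end{equation}
with a multiplier $\zeta$ such that $c\,\delta_N(\theta)N^{-3}\le|\zeta|\le CN^{-3}$.
\end{lemma}
\begin{proof}See Appendix \ref{app:sa}.\end{proof}

In particular the admissible set is nonempty. It is compact, so \eqref{eq:ocp} has a solution. We call an admissible trajectory \emph{cheap} if $X\le16\Lambda N^{-3}$. Since $\pi^2<16$, every admissible trajectory with $X\le X_N^{\sa}(\theta)$ is cheap.

\subsection{Step (II). The free motion and its phase}
For $0\le\rho\le d$, $P\in\SO(3)$ and unit vectors $n$, put
\[
G_\rho(P):=PF(h\rho P^\top e),\qquad g_\rho(n):=F(h\rho n)^\top n.
\]
Thus $G_\rho$ is one step of the free body with inertial momentum $\rho e$, and $G_\rho(P)^\top e=g_\rho(P^\top e)$. Define
\[
p_\pm:=\cos\tfrac\alpha2\,e_3\mp\sin\tfrac\alpha2\,e_1,\qquad
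\xi^\pm(n):=p_\pm\cdot n,\qquad |\xi|:=|\xi^+|+|\xi^-|.
\]
By \eqref{eq:alpha},
\begin{equation}\label{eq:A}
A=\lambda_2I+\tfrac12(\lambda_3-\lambda_1)(p_+p_-^\top+p_-p_+^\top),\quad
p_+\cdot p_-=\cos\alpha,\quad p_+\times p_-=\sin\alpha\,e_2.
\end{equation}
The separatrix $n\cdot An=\lambda_2$ is the union of the circles $\xi^+=0$ and $\xi^-=0$. They meet at the \emph{north pole} $e_2$ and the \emph{south pole} $-e_2$, and $|\xi(n)|$ is comparable to the distance from $n$ to the nearer pole.

\begin{lemma}\label{lem:free}
If $\varepsilon_0$ is small enough, then the following hold for $0\le\rho\le d$ and $|n|=1$:
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item $F$ is a diffeomorphism of $\{|m|\le2\varepsilon_0\}$ onto a neighborhood of $I$, with $F(m)=I+\widehat{Am}+O(|m|^2)$. For every half turn $S$ about a principal axis, $F(Sm)=SF(m)S$. Also $F(\pm h\rho e)=\exp(\pm\Omega(\rho)\hat e)$ and $|g_\rho(n)-n|\le\frac14$.
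\item There is $\chi=\chi(\rho,n)\in[\frac12,2]$ such that $\xi^\pm(g_\rho(n))=\chi^{\pm1}\xi^\pm(n)$. If $e_2\cdot n\ge\frac12$, then $\chi\le1$.
\item There are $a_\pm=a_\pm(\rho,n)\in[c,C]$ such that
\[
e_2\cdot g_\rho(n)-e_2\cdot n=\rho\,\big(a_+\xi^+(n)^2-a_-\xi^-(n)^2\big).
\]
\item If $e=e_2$ and $\xi^\pm(n)=0$, then $F(h\rho n)p_\pm=\exp(\Omega(\rho)\hat n)p_\pm$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:free}.\end{proof}

For a unit vector $p$ with $Pp\ne\pm e$, let the \emph{azimuth} $\phi_p(P)\in\R/2\pi\Z$ be the polar angle of the projection of $Pp$ onto the plane $e^\perp$. The plane is oriented by $e$, and angles are measured from one fixed direction. Write $\phi_\pm:=\phi_{p_\pm}$. Identities between angles are understood modulo $2\pi$.

\begin{lemma}\label{lem:phase}
Let $0\le\rho\le d$ and $n=P^\top e$.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
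\item If $p\perp e$, $y\perp e$, and $|n-e|+|y|$ is small, then
\[
\phi_p\big(PF(hP^\top(\rho e+y))\big)-\phi_p(P)=\Omega(\rho)+O(|n-e|^2+|y|^2).
\]
\item If $e=e_2$ and $|\xi^\pm(n)|\le\frac14$, then
\[
\phi_\pm(G_\rho(P))-\phi_\pm(P)=\Omega(\rho)+O\big(|\xi^\pm(n)|\,|\xi(n)|\big).
\]
\item If $e=e_2$, then $\phi_-(P)-\phi_+(P)$ equals $\alpha+O(|\xi(n)|^2)$ for $n$ near the north pole, and $-\alpha+O(|\xi(n)|^2)$ for $n$ near the south pole.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:phase}.\end{proof}

\subsection{Step (III). Trajectories with $k$ round trips}
We first show that an approximate trajectory can be made exact.

\begin{claim}\label{cl:exact}
Let $P_t\in\SO(3)$ and $|\Pi_t|\le d$, with $P_0=I$, $\Pi_0=r_0e$ and $\Pi_N=r_1e$. Suppose that
\[
\kappa:=\sum_{t<N}|P_{t+1}-P_tF(h\Pi_t)|+|P_N-\exp(\theta\hat e)|
\]
is small. Then \eqref{eq:sys} has a trajectory that satisfies the boundary conditions of \eqref{eq:ocp} and has inertial momenta $L_t=P_t\Pi_t+O(\kappa)$.
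\end{claim}
\begin{proof}
Every sequence of body momenta is produced by some sequence of torques. Put $R_0=I$ and $R_{t+1}=R_tF(h\Pi_t)$. Multiplication by a rotation is an isometry, so $|R_t-P_t|\le\kappa$ and $|R_N-\exp(\theta\hat e)|\le\kappa$. By Lemma \ref{lem:free}(a), a change of size $O(\kappa)$ in $\Pi_{N-1}$ makes $R_N=\exp(\theta\hat e)$.
\end{proof}

Let $e=e_2$, let $\rho=\bar\rho+x$ be a single axis optimum for the target $\theta+2k\alpha$, and let $\epsilon>0$ be small. By \eqref{eq:split}, $r_1/3\le\rho_t\le d$ for $t\ge N/2$.

We build unit vectors $n_t$, with $n_t=e$ for $t\le N/2$. After that time we put $n_{t+1}=g_{\rho_t}(n_t)$, except at $2k+1$ \emph{hops}, where this point is displaced by at most $2\epsilon$:
\begin{itemize}[leftmargin=*]
\item The first hop leads to a point of the circle $\xi^+=0$ at distance $\epsilon$ from the north pole.
\item On coming within $\epsilon$ of the south pole, we hop to a point of the circle $\xi^-=0$ at distance $\epsilon$ from that pole.
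\item On coming back within $\epsilon$ of the north pole, we repeat the first hop. At the $k$th return we hop to $e$ instead, and remain there.
\end{itemize}
Both circles are invariant by Lemma \ref{lem:free}(b). By Lemma \ref{lem:free}(c), the height $\nu=e\cdot n$ decreases on the first circle, and increases on the second, by at least $c(1-\nu^2)$ per step. Each passage between the poles therefore takes at most $C_1\log(1/\epsilon)$ steps, for a constant $C_1$. With
\[
\epsilon:=\exp(-c_1N/k),\qquad c_1:=1/(8C_1),
\]
the $2k$ passages take at most $N/4$ steps. We assume $k\le\frac14c_1N/\log N$, so that $\epsilon\le N^{-4}$.

Put $\Pi_t:=\rho_tn_t$, $P_0:=I$ and $P_{t+1}:=P_tF(h\Pi_t)$, except that at a hop we move $P_{t+1}$ by $O(\epsilon)$ to keep $P_{t+1}^\top e=n_{t+1}$. We follow the azimuth $\phi_-$ during the ascents, and $\phi_+$ at all other times. By Lemma \ref{lem:phase}(b), the azimuth in use advances by exactly $\Omega(\rho_t)$ at each step, apart from an error $O(\epsilon)$ at each hop.

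By Lemma \ref{lem:phase}(c), the change from $\phi_+$ to $\phi_-$ at the south pole adds $-\alpha+O(\epsilon^2)$. So does the change back at the north pole. Hence
\[
\phi_+(P_N)-\phi_+(I)=\Theta(x)-2k\alpha+O(k\epsilon)=\theta+O(k\epsilon).
\]
Since $P_N^\top e=e$, this gives $P_N=\exp(\theta\hat e)+O(k\epsilon)$.

Claim \ref{cl:exact} now yields a trajectory with $L_t=\rho_te+O(k\epsilon)$. It is admissible, because $|L_t|\le\max(r_0,r_1)+o(1)$ and $|\Delta L_t|=o(1)$. By \eqref{eq:split},
\[
\sqrt X\le\|x\|+C\sqrt N\,k\epsilon\le\sqrt{X_N^{\sa}(\theta+2k\alpha)}+\sqrt\epsilon.
\]
This proves \ref{SA3}, for any $c\le c_1/4$.

\subsection{Step (IV). Cheap trajectories almost follow the free motion}
Let $e$ be any principal axis.

\begin{claim}\label{cl:pseudo}
Along a cheap trajectory, $r_1t/(2N)\le\rho_t\le d$. There are $P_t\in\SO(3)$, with $P_0=I$ and $P_N=\exp(\theta\hat e)$, such that the defects $\epsilon_t:=|P_{t+1}-G_{\rho_t}(P_t)|$ satisfy
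\begin{align}
\max_t|P_t-R_t|+\sum_t\epsilon_t&\le CN^{3/4}\|y\|\le CN^{-3/4},\label{eq:l1}\\
\sum_t(t+1)^2\epsilon_t^2&\le CN^2\|y\|^2.\label{eq:l2}
\end{align}
\end{claim}
\begin{proof}
The bounds on $\rho_t$ follow from $\bar\rho_t\ge r_1t/N$, $|x_t|\le C\sqrt t\,N^{-3/2}$ and $|L_t|\le d$.

We turn the inertial frame so that it follows the direction of $L_t$, with a cutoff near rest. Put
\[
\tau_t:=t+\sqrt N,\quad s_t:=\max(\bar\rho_t,N^{-1/2}),\quad w_t:=y_t/s_t,\quad
Q_t:=\exp(\widehat{e\times w_t}),
\]
and $P_t:=Q_t^\top R_t$. Then $Q_0=Q_N=I$, $s_t\ge c\tau_t/N$, $|\Delta s_t|\le C/N$ and $\rho_t\le2s_t$. By \eqref{eq:split},
\[
\frac{|x_t|}{s_t}+|w_t|\le\frac C{\tau_t},\qquad
|P_t-R_t|\le|w_t|\le\frac{CN\sqrt t}{\tau_t}\|y\|\le CN^{3/4}\|y\|.
\]
Since $P_{t+1}=Q_{t+1}^\top R_tF(hR_t^\top L_t)$ and $G_{\rho_t}(P_t)=Q_t^\top R_tF(h\rho_tR_t^\top Q_te)$,
\[
\epsilon_t\le C|\Delta w_t|+C|L_t-\rho_tQ_te|.
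\]
The first term is at most $CN|\Delta y_t|/\tau_t+CN|y_t|/\tau_t^2$. For the second, $Q_te=e+w_t+O(|w_t|^2)$ gives
\[
L_t-\rho_tQ_te=(1-\rho_t/s_t)\,y_t+O(|y_t|\,|w_t|).
\]
If $s_t=\bar\rho_t$, then $|1-\rho_t/s_t|=|x_t|/s_t\le C/\tau_t$. Otherwise $\tau_t^2\le CN$ and $|1-\rho_t/s_t|\le1$. As $\tau_t\le2N$, the second term is at most $CN|y_t|/\tau_t^2$ in both cases. Thus
\[
\epsilon_t\le\frac{CN}{\tau_t}\,b_t,\qquad b_t:=|\Delta y_t|+\frac{|y_t|}{\tau_t}.
\]
Hardy's inequality \cite[Theorem 326]{HLP} gives $\sum_{t\ge1}|y_t|^2/t^2\le4\|y\|^2$, so $\sum_tb_t^2\le9\|y\|^2$. This proves \eqref{eq:l2}. Since $\sum_t\tau_t^{-2}\le CN^{-1/2}$, the Cauchy--Schwarz inequality gives \eqref{eq:l1}.
\end{proof}

In the remaining steps we write $n_t:=P_t^\top e$. Then
\begin{equation}\label{eq:nt}
n_0=n_N=e,\qquad |n_{t+1}-g_{\rho_t}(n_t)|\le\epsilon_t,\qquad |n_{t+1}-n_t|\le\tfrac12.
\end{equation}

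\subsection{Step (V). The final angle of a cheap trajectory}
Let $e=e_2$, and consider any cheap trajectory. Put
\[
\xi_t^\pm:=\xi^\pm(n_t),\qquad \eta_t:=\xi_t^+\xi_t^-,\qquad \nu_t:=e\cdot n_t.
\]
By Lemma \ref{lem:free}(b) and \eqref{eq:nt},
\begin{equation}\label{eq:eta}
|\xi_{t+1}^\pm|\le2|\xi_t^\pm|+\epsilon_t,\qquad
|\Delta\eta_t|\le\epsilon_t(2|\xi_t|+\epsilon_t).
\end{equation}
Since $\eta_N=0$, it follows from \eqref{eq:l1} that $|\eta_t|\le CN^{-3/4}$ for all $t$.

\medskip\noindent\textbf{Stretches.}
Give the time $t$ the \emph{label} $j_t=+$ if $|\xi_t^+|\le|\xi_t^-|$, and $j_t=-$ otherwise. Then
\begin{equation}\label{eq:label}
|\xi_t^{j_t}|^2\le|\eta_t|,\qquad
|\xi_t^{j_t}|\,|\xi_t|\le2|\eta_t|,\qquad
|\xi_t^{-j_t}|\ge\tfrac12|\xi_t|.
\end{equation}
The \emph{junctions} are the times $0$, $N$, and those $0<t<N$ with $j_t\ne j_{t-1}$. A \emph{stretch} is an interval $[a,b]$ between consecutive junctions, and its label is $j_a$.

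At an interior junction $t$, the larger of $|\xi_t^+|$ and $|\xi_t^-|$ is the one with index $j_{t-1}$. So \eqref{eq:eta} and \eqref{eq:label} give
\begin{equation}\label{eq:junction}
|\xi_t|^2\le C(|\eta_{t-1}|+\epsilon_{t-1})\le CN^{-3/4}.
\end{equation}
Hence $n_t$ is near a pole at every junction.

Call a stretch \emph{long} if its two ends are near different poles. By \eqref{eq:nt}, a long stretch contains a time with $|\nu_t|\le\frac12$, and there $|\xi_t|\ge c$. On the other hand, \eqref{eq:l1}, \eqref{eq:eta} and \eqref{eq:junction} give $|\xi_{a+s}|\le C2^sN^{-3/8}$. A long stretch therefore lasts at least $c\log N$ steps, and
\begin{equation}\label{eq:count}
\text{there are at most $CN/\log N$ long stretches.}
\end{equation}

\noindent\textbf{The distance from the separatrix.}
By Lemma \ref{lem:free}(c) and \eqref{eq:label},
\begin{equation}\label{eq:mono}
j_t(\nu_t-\nu_{t+1})\ge c\rho_t|\xi_t|^2-C|\eta_t|-\epsilon_t.
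\end{equation}
The left side telescopes over each stretch. Its sum is at most $2$ over a long stretch and, by \eqref{eq:junction}, at most $CN^{-3/4}$ over any other. Therefore
\[
\sum_t\rho_t|\xi_t|^2\le\frac{CN}{\log N}+CN^{1/4}\le\frac{CN}{\log N}.
\]
Use $|\xi_t|\le2$ for $t\le N/\sqrt{\log N}$, and $\rho_t\ge r_1t/(2N)$ for larger $t$. This gives $\sum_t|\xi_t|^2\le CN/\sqrt{\log N}$.

Next we sum \eqref{eq:eta} backward from $\eta_N=0$ and apply \eqref{eq:l2}:
\[
\sum_t|\eta_t|\le\sum_t(t+1)\epsilon_t(2|\xi_t|+\epsilon_t)
\le CN\|y\|\Big(\sum_t\big(|\xi_t|^2+\epsilon_t^2\big)\Big)^{1/2}.
\]
Together with \eqref{eq:l1}, this yields
\begin{equation}\label{eq:E}
E:=\sum_t(|\eta_t|+\epsilon_t)\le\frac{CN^{3/2}\|y\|}{(\log N)^{1/4}}\le\frac{C}{(\log N)^{1/4}}.
\end{equation}

\noindent\textbf{The number of round trips.}
By \eqref{eq:mono}, $\nu_t$ cannot increase by more than $CE$ within a stretch labeled $+$. It cannot decrease by more than $CE$ within a stretch labeled $-$. Since $E=o(1)$:
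\begin{itemize}[leftmargin=*]
\item a stretch from north to south has the label $+$;
\item a stretch from south to north has the label $-$;
\item every other stretch stays within $o(1)$ of one pole.
\end{itemize}
Let $k$ be the number of stretches from south to north. Then $\nu_t$ is uniformly within $o(1)$ of a sequence that moves monotonically from $1$ to $-1$ and back, $k$ times. By \eqref{eq:l1}, so is $e\cdot R_te$. Hence $k$ is the number of round trips of the trajectory, and $k\le CN/\log N$ by \eqref{eq:count}.

\medskip\noindent\textbf{The final angle.}
By Lemma \ref{lem:phase}(b) and \eqref{eq:label},
\[
\phi_{j_t}(P_{t+1})-\phi_{j_t}(P_t)=\Omega(\rho_t)+O(|\eta_t|+\epsilon_t).
\]
Let $\psi_t:=\phi_-(P_t)-\phi_+(P_t)$ at the junctions. Summation over $t$ gives
\[
\theta=\phi_+(P_N)-\phi_+(P_0)=\Theta(x)+\sum_{[a,b]}(\psi_a-\psi_b)+O(E),
\]
where the sum runs over the stretches labeled $-$. By Lemma \ref{lem:phase}(c), each of the $k$ stretches from south to north contributes $-2\alpha$, and each of the others contributes $0$. By \eqref{eq:junction}, the errors add up to $O(E)$. Thus
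\[
\theta+2k\alpha=\Theta(x)+O(E)\pmod{2\pi}.
\]
Lemma \ref{lem:sa}(a), \eqref{eq:E} and the Cauchy--Schwarz inequality now give
\[
\delta_N(\theta+2k\alpha)
\le\sigma_N\Big(\big(1+\tfrac CN\big)\|x\|+\frac{C\|y\|}{(\log N)^{1/4}}\Big)
\le\sigma_N\Big(1+\frac{C}{\sqrt{\log N}}\Big)\sqrt X.
\]
Optimal trajectories are cheap, so this inequality and \eqref{eq:sacost} prove \ref{SA4}.

\subsection{Step (VI). Optimality of single axis trajectories}
Consider an admissible trajectory with $X\le X_N^{\sa}(\theta)$. Assume that $e\in\{e_1,e_3\}$, or that $e=e_2$ and there are no round trips. We first show that
\begin{equation}\label{eq:tilt}
\max_t|n_t-e|\le C\sum_t\epsilon_t.
\end{equation}

Suppose that $e\in\{e_1,e_3\}$. Then $|n|_*:=|n\cdot(A-\lambda I)n|^{1/2}$ is a seminorm with kernel $\R e$. By \eqref{eq:A} and Lemma \ref{lem:free}(b), it is invariant under $g_\rho$. Hence $|n_t|_*\le C\sum_s\epsilon_s=o(1)$. By \eqref{eq:nt}, $n_t$ cannot jump to a neighborhood of $-e$, and \eqref{eq:tilt} follows.

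Suppose that $e=e_2$. Step (V) with $k=0$ gives $\nu_t\ge\frac12$ for all $t$. So $\chi\le1$ in Lemma \ref{lem:free}(b), and
\[
|\xi_{t+1}^+|\le|\xi_t^+|+\epsilon_t,\qquad |\xi_t^-|\le|\xi_{t+1}^-|+\epsilon_t.
\]
Since $\xi_0^+=\xi_N^-=0$, we again obtain \eqref{eq:tilt}.

By \eqref{eq:split}, \eqref{eq:l1} and \eqref{eq:tilt}, we have $|R_t^\top e-e|+|y_t|\le CN^{3/4}\|y\|$. Apply Lemma \ref{lem:phase}(a) with $P=R_t$, and sum over $t$:
\[
\theta=\Theta(x)+O(N^{5/2}\|y\|^2)\pmod{2\pi}.
\]
Lemma \ref{lem:sa}(b) then provides an admissible single axis trajectory $x'$ with $\|x'-x\|\le CN\|y\|^2$. Since $\|x\|,\|y\|\le CN^{-3/2}$,
\[
\|x\|^2+\|y\|^2=X\le X_N^{\sa}(\theta)\le\|x'\|^2\le\|x\|^2+CN^{-1/2}\|y\|^2.
\]
For large $N$ this forces $y=0$. Assertions \ref{SA1} and \ref{SA2} follow, and Theorem \ref{thm:main} is proved. \qed

\section{Example}\label{sec:example}

The satellite of \cite[\S4]{PCB} has inertia $800\ \mathrm{kg\,m^2}$ about its axis of rotation, and the model on $\SO(2)$ does not involve the other two moments. Assume a step length that satisfies \ref{A2}. If $800$ is the largest or the smallest of three distinct moments, then \ref{SA1} justifies that model for all sufficiently long maneuvers that satisfy \ref{A3}. If $800$ is the intermediate moment, the outcome depends on the other two:
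\[
\begin{array}{c|c|c|c}
(J_1,J_2,J_3)&\cos\alpha&\alpha/\pi&\lim_N X_N^*/\sup_\theta X_N^{\sa}(\theta)\\ \hline
(1200,800,600)&0&1/2&1/4\\
(1000,800,500)&1/2&1/3&1/9\\
(1000,800,600)&1/4&\text{irrational}&0
\end{array}
\]
In the last row $\alpha/\pi$ is irrational because $2\cos\alpha=\frac12$ is not an algebraic integer.

For this last body $2\alpha\approx151.04^\circ$, and a few flips already matter. The angles $2k\alpha$ with $0\le k\le4$ come within $46.6^\circ$ of every angle. Those with $0\le k\le11$ come within $17.7^\circ$. By \ref{SA3} and \eqref{eq:sacost}, for large $N$, trajectories with at most four round trips reduce the worst-case excess to less than $7\%$ of its single axis value. With at most eleven they reduce it to less than $1\%$.

For particular targets the gain is much larger. Take any body as in Assumption \ref{ass}, with $e=e_2$, $r_0=r_1=r$ and $\theta=N\Omega(r)-2\alpha$. Here $\Lambda=12/\Omega'(r)^2$, so the best single axis maneuver has
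\[
\mathscr J\sim\frac{6J_2^2\,(1-h^2r^2/J_2^2)}{h^4N^3}\,\dist(2\alpha,2\pi\Z)^2.
\]
By \ref{SA3} with $k=1$, one round trip accomplishes the same maneuver at a cost that is exponentially small in $N$.

\begin{remark}
These statements are asymptotic in $N$. We have not estimated $N_0$, and we make no claim about the particular horizons simulated in \cite{PCB}.
\end{remark}

\appendix

\section{Proofs of Corollaries \ref{cor:worst}--\ref{cor:flips}}

For $K\ge0$ define the covering radius
\[
\Gamma(K):=\max_\beta\min_{0\le k\le K}\dist(\beta+2k\alpha,2\pi\Z)\ge\frac{\pi}{K+1}.
\]
With $c,C$ as in Theorem \ref{thm:main}, put $K_N^-:=\lfloor cN/(3\log N)\rfloor$ and $K_N^+:=\lfloor CN/\log N\rfloor$. For $k\le K_N^-$ the error term in \ref{SA3} is at most $N^{-3}$, which is $o(N^{-3/2}\Gamma(K_N^-))$. Hence \eqref{eq:sacost}, \ref{SA3} and \ref{SA4} give
\begin{equation}\label{eq:cover}
(\Lambda-o(1))\,\Gamma(K_N^+)^2\le N^3X_N^*\le(\Lambda+o(1))\,\Gamma(K_N^-)^2.
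\end{equation}

\subsection{Proof of Corollary \ref{cor:worst}}
\begin{proof}
In the rational case, the angles $2k\alpha$ form the subgroup $(2\pi/q)\Z$ modulo $2\pi$, and each of them occurs for some $k<q$. Assertion (i) follows from \eqref{eq:sacost}, \ref{SA3} and \ref{SA4}.

In the irrational case, the convergents $a_j/q_j$ of $\alpha/\pi$ are in lowest terms and satisfy $|\alpha/\pi-a_j/q_j|\le1/(q_jq_{j+1})$; see \cite{Khi}. So $2k\alpha$ is within $2\pi k/(q_jq_{j+1})$ of $2\pi ka_j/q_j$, and
\begin{equation}\label{eq:cf}
\Gamma(K)\le\frac{3\pi}{q_j}\quad\text{if }K\ge q_j,\qquad
\Gamma(K)\ge\frac{\pi}{2q_j}\quad\text{if }K\le\frac{q_{j+1}}4.
\end{equation}
Use the first bound for $q_j\le K<q_{j+1}$ and the second at $K=\lfloor q_{j+1}/4\rfloor$. Together with $\Gamma(K)\ge\pi/(K+1)$, this shows that $\Gamma(K)\to0$, that
\[
\liminf_{K\to\infty}\frac{\log\Gamma(K)}{\log K}=-1,\qquad
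\limsup_{K\to\infty}\frac{\log\Gamma(K)}{\log K}=-\frac1{\mu-1},
\]
and that $K\Gamma(K)$ is bounded if and only if $q_{j+1}/q_j$ is. Both $K_N^-$ and $K_N^+$ are of order $N/\log N$, and both take every large integer value. Assertions (ii) and (iii) therefore follow from \eqref{eq:cover} and (i).
\end{proof}

\subsection{Proof of Corollary \ref{cor:fail}}
\begin{proof}
The assertion about round trips follows from the strict inequality and \ref{SA2}. If $\alpha/\pi$ is irrational, then \eqref{eq:sacost} and \eqref{eq:cover} give the strict inequality with $\gamma_N:=2\Gamma(K_N^-)$.

Let $\alpha/\pi$ be rational with denominator $q$, and carry out Step (III) with $k=q$. Then $x$ is a single axis optimum for $\theta$ itself, and $\epsilon$ is exponentially small in $N$. We improve the approximate trajectory $(P_t,\Pi_t)$ by moving part of the rotation from the last step to the middle of a flip, or conversely.

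Choose a time $s$ of the first descent with $|e\cdot n_s|\le\frac12$. For small $\beta$, define $\Pi_s^\beta$ and $\Pi_{N-1}^\beta=\rho^\beta e$ by
\[
F(h\Pi_s^\beta)=\exp(\beta\hat n_s)F(h\Pi_s),\qquad
\Omega(\rho^\beta)=\Omega(\rho_{N-1})-\beta.
\]
Put $P_t^\beta:=\exp(\beta\hat e)P_t$ for $s<t<N$, and leave all other $P_t$ and $\Pi_t$ unchanged. Since $P_sn_s=e$ and $P_{N-1}e=e$, the quantity $\kappa$ of Claim \ref{cl:exact} does not change. Moreover $P_t^\beta\Pi_t^\beta=\rho_te+v_t$, where $v$ is supported on $\{s,N-1\}$ and $|v_t|\le C|\beta|$.

We write $O_J$ when the implied constant depends only on $J$. By Lemma \ref{lem:free}(a), the derivative of $h\Pi_s^\beta$ at $\beta=0$ is $Jn_s+O_J(hd)$. Also $\Omega'(\rho_s)=h\lambda_2(1+O_J(hd))$. Therefore
\[
\sum_t\Omega'(\rho_t)\,e\cdot v_t=B\beta+O(\beta^2),\qquad
B=\lambda_2\,n_s\cdot Jn_s-1+O_J(hd).
\]
On the separatrix, direct substitution gives
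\[
\lambda_2\,n\cdot Jn-1=\big(1-(e\cdot n)^2\big)\frac{(\lambda_3-\lambda_2)(\lambda_2-\lambda_1)}{\lambda_1\lambda_3}.
\]
So $B\ge c$, provided that $\varepsilon_0$ is small enough in terms of $J$. By \eqref{eq:mult},
\[
\|xe+v\|^2=\|x\|^2+2\zeta B\beta+O(\beta^2).
\]
With $\beta=-c'\zeta$ for a small constant $c'>0$, this is at most $\|x\|^2-c\zeta^2$. Claim \ref{cl:exact} gives a trajectory with $L_t=\rho_te+v_t+O(\epsilon)$, which is admissible as in Step (III). Hence
\[
X_N(\theta)\le X_N^{\sa}(\theta)-c\,\delta_N(\theta)^2N^{-6}+C\sqrt N\,\epsilon.
\]
The strict inequality follows, with $\gamma_N:=\epsilon^{1/4}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:flips}}
\begin{proof}
Suppose that an optimal trajectory makes $k$ round trips. By \ref{SA4}, \eqref{eq:sacost} and \eqref{eq:cover}, we have $\delta_N(\theta+2k\alpha)\le2\Gamma(K_N^-)$. For each $k$ this confines $\theta$ to an arc of length at most $4\Gamma(K_N^-)$, so
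\[
|B_N(K)|\le4(K+1)\,\Gamma(K_N^-).
\]
Both assertions now follow from \eqref{eq:cf}.
\end{proof}

\section{Proofs of the Lemmas}

\subsection{Proof of Lemma \ref{lem:sa}}\label{app:sa}
\begin{proof}
Summation by parts gives $D\Theta(0)v=\sum_{s<N}W_s\Delta v_s$, where
\[
W_s:=\sum_{s<t<N}\Omega'(\bar\rho_t)=NW(s/N)+O(1).
\]
The vector $(\Delta v_s)$ is arbitrary, subject to having sum zero. Hence $\sigma_N^2=\sum_s(W_s-\overline W)^2$, where $\overline W$ is the mean of the $W_s$. The formula for $\sigma_N^2$ follows by comparison with Riemann sums.

Fix any $M>0$. On the ball $\|x\|\le MN^{-3/2}$ we have $|x_t|\le M/N$, so the torque and momentum bounds hold strictly for large $N$. On this ball,
\[
|D\Theta(x)v-D\Theta(0)v|\le C\sum_t|x_t|\,|v_t|\le CM\sqrt N\,\|v\|\le\frac{CM\sigma_N}{N}\|v\|.
\]
We take $M=8\sqrt\Lambda$. Integration along the segment from $0$ to $x$ proves (a).

Let $v^*$ be the unit vector with $D\Theta(0)v^*=\sigma_N$. Within the ball, the derivative of $s\mapsto\Theta(x+sv^*)$ is at least $(1-C/N)\sigma_N$. The intermediate value theorem proves (b).

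By (b) at $x=0$ and by (a), $\sqrt{X_N^{\sa}(\theta)}=(1+O(1/N))\,\delta_N(\theta)/\sigma_N$, which is \eqref{eq:sacost}. At a single axis optimum the bounds are inactive and $D\Theta(x)\ne0$. The Lagrange multiplier rule gives \eqref{eq:mult} with $|\zeta|=\|x\|/\|D\Theta(x)\|$, and the bounds on $\zeta$ follow.
\end{proof}

\subsection{Proof of Lemma \ref{lem:free}}\label{app:free}
\begin{proof}
We use the Cayley form of the Moser--Veselov step; compare \cite{HV}. Write
\[
F=I+\ell\,(\hat f+\hat f^2),\qquad \ell:=\frac{2}{1+|f|^2},\qquad z:=Jf,\qquad m':=F^\top m.
\]
Substitute this into \eqref{eq:MV} and into the conjugate identity $\hat m'=J_dF-F^\top J_d$. Since $\hat fJ_d+J_d\hat f=\hat z$ and $\hat f^2J_d-J_d\hat f^2=\widehat{f\times z}$, we obtain
\begin{equation}\label{eq:cayley}
m=\ell\,(z+Az\times z),\qquad m'=\ell\,(z-Az\times z).
\end{equation}
By the inverse function theorem, $z=m/2+O(|m|^2)$ is a local diffeomorphism. This gives the first assertion of (a) and the bound on $g_\rho(n)-n$. A half turn about a principal axis commutes with $J_d$, so $F(Sm)=SF(m)S$ by local uniqueness. For $f=\tan(\vartheta/2)\,e$ we have $F=\exp(\vartheta\hat e)$ and $\lambda m=\sin\vartheta\,e$. This completes (a).

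Put $\gamma:=\frac12(\lambda_3-\lambda_1)\sin\alpha$. By \eqref{eq:A}, for every $z\in\R^3$,
\begin{equation}\label{eq:ident}
\begin{aligned}
p_\pm\cdot(Az\times z)&=\pm\gamma z_2\,(p_\pm\cdot z),\\
e_2\cdot(Az\times z)&=\frac{\lambda_3-\lambda_1}{2\sin\alpha}\big((p_-\cdot z)^2-(p_+\cdot z)^2\big).
\end{aligned}
\end{equation}
The case $\rho=0$ of (b)--(d) is trivial. Let $m=h\rho n\ne0$, so that $m'=h\rho\,g_\rho(n)$. By \eqref{eq:cayley} and \eqref{eq:ident},
\begin{equation}\label{eq:pm}
p_\pm\cdot m=\ell\,(1\pm\gamma z_2)\,p_\pm\cdot z,\qquad
p_\pm\cdot m'=\ell\,(1\mp\gamma z_2)\,p_\pm\cdot z.
\end{equation}
This proves (b) with $\chi=(1-\gamma z_2)/(1+\gamma z_2)$, because $z_2\ge0$ when $m$ is small and $e_2\cdot m\ge|m|/2$. Assertion (c) follows from $m'-m=-2\ell\,Az\times z$, the second identity in \eqref{eq:ident}, and \eqref{eq:pm}.

For (d), let $p=p_\pm$ and $p\cdot m=0$. Then $p\cdot z=0$ by \eqref{eq:pm}, so \eqref{eq:A} gives $f=Az=\lambda_2z+sp$ for some scalar $s$. Hence $m=\ell\,(z+s\,p\times z)$, and
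\[
p\times Fp=\ell\,p\times\big(f\times p+f\times(f\times p)\big)=\ell\lambda_2\,(z+s\,p\times z)=\lambda_2m.
\]
The unit vectors $p$ and $Fp$ are close to each other. So $Fp$ is $p$ rotated about $m$ through the angle $\arcsin(\lambda_2|m|)=\Omega(\rho)$.
\end{proof}

We also justify Remark \ref{rem:scope}(a). Let $F(m(0)):=R(1)$, where $\dot R=R\,\widehat{Am}$, $\dot m=-Am\times m$ and $R(0)=I$, and let $\Omega(\rho):=h\lambda\rho$. Assertion (a) is immediate. Assertions (b) and (c) follow by integrating \eqref{eq:ident} with $z=m$, and $\chi=\exp(-\gamma\int_0^1e_2\cdot m)$. If $p_\pm\cdot m=0$, then $\frac{d}{dt}Rp_\pm=\lambda_2\,Rm\times Rp_\pm$ with $Rm$ constant, which gives (d). All other arguments use $F$ only through Lemma \ref{lem:free}.

\subsection{Proof of Lemma \ref{lem:phase}}\label{app:phase}
\begin{proof}
Let $\Phi_p(n,m)$ be the angle, oriented by $n$, from the projection of $p$ onto $n^\perp$ to that of $F(m)p$. Then
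\[
\phi_p(PF(m))-\phi_p(P)=\Phi_p(P^\top e,m).
\]
The function $\Phi_p$ is smooth and real-valued for $|p\cdot n|\le\frac14$ and small $m$. Let $S$ be the half turn about $e$. If $p\perp e$, then $Sp=-p$, and Lemma \ref{lem:free}(a) gives
\begin{equation}\label{eq:even}
\Phi_p(Sn,Sm)=\Phi_p(n,m).
\end{equation}

For (a), consider $(n,v)\mapsto\Phi_p(n,h(\rho n+v))$ on the manifold $\{|n|=1,\ v\perp n\}$. Its value at $(e,0)$ is $\Omega(\rho)$. The map $(n,v)\mapsto(Sn,Sv)$ fixes this point and acts as $-I$ on its tangent space. By \eqref{eq:even}, the point is critical. Taylor's formula with $v=P^\top y$ proves (a), uniformly in $\rho$.

For (b), the function $n\mapsto\Phi_{p_\pm}(n,h\rho n)-\Omega(\rho)$ vanishes on the circle $\xi^\pm=0$, by Lemma \ref{lem:free}(d). It therefore equals $\xi^\pm(n)H(n,\rho)$ with $H$ smooth. By \eqref{eq:even}, both poles are critical points of this function, so $H$ vanishes there. Thus $|H|\le C|\xi(n)|$, which proves (b).

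For (c), the difference $\phi_-(P)-\phi_+(P)$ is the angle, oriented by $n$, from the projection of $p_+$ onto $n^\perp$ to that of $p_-$. By \eqref{eq:A}, it equals
\[
\arg\big(\cos\alpha-\xi^+(n)\xi^-(n)+\mathrm i\,(e\cdot n)\sin\alpha\big).
\]
Near the poles $e\cdot n=\pm1+O(|\xi(n)|^2)$, and (c) follows.
\end{proof}

\end{document}
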